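# Online estimation for mixtures of MGGD: how fast must mini-batches grow?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The component-wise information gradient (CIG) method estimates mixtures from mini-batches of fixed size. Its convergence guarantee assumes that the iterates stay near the true parameter. The present paper examines this assumption for mixtures of multivariate generalized Gaussian distributions (MGGD) with unknown shapes, in dimension at least three. With fixed mini-batches, the adaptive step-size freezes the method: almost surely, only $T^{o(1)}$ of its first $T$ iterates lie in any given compact set. Growing mini-batches restore local convergence, but logarithmic growth is too slow. Assume that the true shapes exceed $1/2$, that the smallest is unique, that the Fisher information is invertible, and that the step-size is small and non-vanishing. Then, for any Riemannian metric, the critical mini-batch size at time $t$ has order $\ln t\,(\ln\ln t/\ln\ln\ln t)^2$. The critical constant is found within a factor of four, and exactly under an eigenvector condition.**

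***Index Terms*— generalized Gaussian distribution, mixture, online estimation, mini-batch size, exit time**

## I. Introduction

An MGGD has a location, a scatter matrix, and a shape parameter which controls its tails [1]. These parameters can be estimated online, by stochastic gradient steps on a Riemannian manifold [2]–[4]. For mixtures, Zhou, Said and Berthoumieu introduced the CIG method [5], partly in order to estimate shapes without enlarging the mini-batches. Their Proposition 1 gives geometric convergence, down to an error proportional to $1/b$, where $b$ is the mini-batch size. It requires the iterates to remain in a compact neighborhood of the true parameter.

How long they remain there is an exit problem. Under light-tailed noise, such problems belong to Freidlin–Wentzell theory [6], which is applied to stochastic gradient descent in [7]. Exit then takes a time exponential in $b$, so mini-batches of size $C\ln t$ prevent it. Under power-law noise, exit occurs through one large jump [8]. Weibull-type jumps with a fixed index were studied in [9], where the exit mechanism changes at index one. More recently, growing mini-batches were used in [10] to control unbounded gradient variance.

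These results do not settle the case of MGGD mixtures. First, the tail index of the gradient noise is a ratio of true to estimated shape. It therefore moves with the iterates, and equals the borderline value one at the true parameter. Second, the CIG step-size depends on the iterates, and can become extremely small.

The present paper establishes the following.

- With fixed mini-batches, CIG spends a vanishing fraction of its time in any compact set. If the true mixture needs all of its components, the long-run error exceeds a positive constant independent of $b$.
- Under the local assumptions of Section IV, the logarithm of the exit time from a small ball has order $b\,(\ln\ln b/\ln b)^2$, whatever the metric.
- Under the same assumptions, the growth of mini-batches needed for convergence has exact order $\ln t\,(\ln\ln t/\ln\ln\ln t)^2$.

Section II recalls the CIG method. Sections III and IV state the results, and Section V evaluates the critical constant in two cases. Complete proofs are in the supplementary material.

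## II. Formulation of the Problem

Throughout, the dimension is $p\ge3$. The MGGD density is

$$p(x|\mu,\Sigma,\beta)=c(\beta)\det(\Sigma)^{-1/2}\exp(-\delta^\beta/2),\qquad \delta=(x-\mu)^\dagger\Sigma^{-1}(x-\mu).$$

A mixture has parameter $\boldsymbol\theta=(r,\mu_k,\Sigma_k,\beta_k;\,k=1,\dots,K)$, with $r$ on the unit sphere of $\mathbb R^K$, and density

$$f(x|\boldsymbol\theta)=\sum_k r_k^2\,p(x|\mu_k,\Sigma_k,\beta_k).$$

The posterior probability of component $k$ is denoted $o_k(x)$. Samples are drawn independently from $f(\cdot|\boldsymbol\theta^*)$, and the cross-entropy is $D(\boldsymbol\theta)=-\mathbb E\ln f(x|\boldsymbol\theta)$.

Let $\bar s_t$ be the average of the score $s=\partial\ln f/\partial\boldsymbol\theta$ over a fresh mini-batch. The CIG update [5, (14)–(17)] reads

$$\boldsymbol\theta^{(t+1)}=\mathrm{Exp}_{\boldsymbol\theta^{(t)}}\big(\eta_t\,G^{-1}\bar s_t\big).\tag{1}$$

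The component-wise information metric $G$ is block-diagonal. Its blocks are the sphere metric for $r$, and the single-MGGD Fisher blocks for each $\mu_k,\Sigma_k,\beta_k$. The map Exp follows great circles for $r$, lines for $\mu_k$ and $\ln\beta_k$, and affine-invariant geodesics for $\Sigma_k$. The step-size is

$$\eta_t=\max\Big\{\bar\eta(\boldsymbol\theta^{(t)}),\frac a{t+1}\Big\},\qquad \bar\eta=\frac{\tau_{\min}}{L\,\tau_{\max}},\tag{2}$$

where $L>0$, $a\ge0$, and

$$\tau_{\min}=\min_k\Big\{1,\frac{\lambda_{\min}(\Sigma_k)}{I_{\mu_k}},\frac2{\beta_k},\frac1{I_{\beta_k}}\Big\},\qquad
\tau_{\max}=\max_k\Big\{1,\frac{\lambda_{\max}(\Sigma_k)}{I_{\mu_k}},\frac{2(p+2)}{p+2\beta_k},\frac1{I_{\beta_k}}\Big\}^2 .$$

The information constants $I_\mu,I_\beta$ are recalled in the supplementary material. The case $a=0$ is the rule analyzed in [5], while $a>0$ is the rule used in its experiments.

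## III. Fixed mini-batches

The first result places no restriction on the true parameter, the initialization, or the constants $b,L,a$.

**Proposition 1 (freezing of CIG):** Run (1)–(2) with a fixed mini-batch size $b$.

(i) For each compact subset $\mathcal C$ of the parameter space, there is a constant $n$ such that, almost surely, for all large $T$,

$$\#\{t\le T:\boldsymbol\theta^{(t)}\in\mathcal C\}\le\exp\big((\ln\ln T)^n\big).\tag{3}$$

(ii) Suppose $f(\cdot|\boldsymbol\theta^*)$ is not a mixture of fewer than $K$ MGGD. Then there is $c_*>0$, depending only on $\boldsymbol\theta^*$, such that almost surely

$$\liminf_{T\to\infty}\frac1T\sum_{t\le T}\big[D(\boldsymbol\theta^{(t)})-D(\boldsymbol\theta^*)\big]\ge c_*.\tag{4}$$

On an infinite horizon, the hypothesis of [5, Proposition 1] therefore has probability zero. By (4), its conclusion, with an error proportional to $1/b$, cannot hold without that hypothesis.

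The cause is the adaptive step-size. One outlier can reduce a shape parameter to $e^{-z}$. The constant $I_\mu$ then collapses, and $\bar\eta$ becomes doubly exponentially small in $z$. These traps last too long to be offset by their rarity, as in Bouchaud's trap model [11].

## IV. The critical mini-batch size

The next results apply to a class of methods which contains CIG. The true parameter is assumed to satisfy

**(A1)** All weights are positive, and $1/2<\beta_1^*<\beta_k^*$ for $k\ge2$.

Choose a smooth chart $y$, centered at $\boldsymbol\theta^*$, whose first coordinate is $\ln(\beta_1/\beta_1^*)$. Let $F$ be the Fisher matrix of the mixture at $\boldsymbol\theta^*$. Express the score in this chart. The method is assumed to satisfy

**(A2)** There is a symmetric positive-definite matrix $P$, with all eigenvalues of $PF$ in $(0,1)$, such that

$$|y_{t+1}-y_t-P\bar s_t|\le C\,|\bar s_t|\,(|y_t|+|\bar s_t|)\tag{5}$$

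whenever $|y_t|$ and $|\bar s_t|$ are below a fixed positive constant.

Inequality (5) holds for stochastic gradient descent in any smooth metric $G$, with any smooth retraction and any positive, locally Lipschitz step-size $\eta(\boldsymbol\theta)$. In that case, $P=\eta G^{-1}$, evaluated at $\boldsymbol\theta^*$. In particular, CIG with $a=0$ satisfies (A2) if $F$ is invertible and $L$ is large enough.

Define

$$v=\big[(2P^{-1}-F)^{-1}\big]_{11},\qquad \Phi(b)=\frac b{2v}\Big(\frac{\ln\ln b}{\ln b}\Big)^2.\tag{6}$$

Here $v/b$ is the stationary variance of $\ln\beta_1$ for the linearized method. Set $\kappa=1$ if some eigenvector of $PF$, for its smallest eigenvalue, has a non-zero first coordinate. Otherwise, set $\kappa=1/4$.

Finally, let $\mathcal B=\{y^\dagger P^{-1}y\le\rho^2\}$, where $\rho>0$ is fixed and sufficiently small.

**Proposition 2 (exit time):** Assume (A1)–(A2). Start in $\mathcal B$, use mini-batches of size $b$, and let $\tau$ be the first exit time from $\mathcal B$. For every $\gamma>0$, with probability tending to one as $b\to\infty$,

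$$(\kappa-\gamma)\,\Phi(b)\le\ln\tau\le(1+\gamma)\,\Phi(b).\tag{7}$$

Thus $\ln\tau=o(b)$. When $\kappa=1$, the leading term of $\ln\tau$ does not even depend on the radius $\rho$. Both facts differ from the light-tailed theory.

The formula comes from an exit in two stages. At the true parameter, an outlier large enough to cause an exit has log-probability of order $-b/\ln b$. Ordinary fluctuations can first raise $\ln\beta_1$ by $\varepsilon=\ln\ln b/\ln b$, at a cost $b\varepsilon^2/2v$. This makes the fitted tail slightly too light. The cost of the outlier then falls to order $b/\ln^2b$, which is negligible in comparison. The main work is to show that no sequence of smaller outliers does substantially better.

Now let the mini-batch sizes $b_t$ be non-decreasing and unbounded, with $b_{t+1}\le b_t+1$. Put

$$h(t)=\ln t\,\Big(\frac{\ln\ln t}{\ln\ln\ln t}\Big)^2.$$

**Proposition 3 (critical growth):** Assume (A1)–(A2).

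(i) If $\limsup b_t/h(t)<2v$, then, for any initialization, almost surely $\boldsymbol\theta^{(t)}\notin\mathcal B$ for infinitely many $t$.

(ii) If $\liminf b_t/h(t)>2v/\kappa$, start in $\mathcal B$ and use the sizes $\max\{b_t,b\}$. With probability tending to one as $b\to\infty$, the iterates remain in $\mathcal B$ and converge to $\boldsymbol\theta^*$.

In particular, $b_t=\lceil C\ln t\rceil$ fails for every constant $C$, and changing the metric only changes the constant in front of $h(t)$. Part (i) also covers CIG with $a>0$, since (2) reduces to $\bar\eta$ on $\mathcal B$ for large $t$.

## V. Two examples

In both examples, (A1) is assumed.

Consider first the natural gradient [2], with $G$ the Fisher metric of the mixture and a constant step-size $\eta\in(0,1)$. If $F$ is invertible, then $PF=\eta I$, so $\kappa=1$ for every $K$. The critical size is

$$\frac{2\eta}{2-\eta}\,[F^{-1}]_{11}\;h(t).$$

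The constant is a multiple of the Cramér–Rao bound for the logarithm of the smallest shape.

Consider next CIG with $K=1$ and $a=0$. The matrices $F$ and $G$ differ only through the correlation between the scores of scale and shape. Call its absolute value $\varrho$. With $\eta=\bar\eta(\boldsymbol\theta^*)$, the eigenvalues of $PF$ are $\eta$ and $\eta(1\pm\varrho)$. The eigenvector for $\eta(1-\varrho)$ involves the shape, so $\kappa=1$. If $\eta(1+\varrho)<1$, the critical size is $2v\,h(t)$, where

$$v=\frac{\eta(2-\eta)}{\beta^2I_\beta\,\big[(2-\eta)^2-\eta^2\varrho^2\big]}\qquad\text{at }\beta=\beta^*_1.$$

## VI. Conclusion

For MGGD mixtures with unknown shapes, the guarantee of [5] cannot be made unconditional while mini-batches stay fixed. Under (A1)–(A2), a modest growth repairs local convergence, and its order is exactly $h(t)$.

These are asymptotic statements, and they do not contradict good performance over short runs. Student mixtures are not treated. Propositions 2 and 3 leave open the cases of tied smallest shapes and of shapes at most $1/2$, as well as the exact constant when $\kappa=1/4$.

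## SUPPLEMENTARY MATERIAL

Below, $c$ and $C$ denote positive constants whose values may change. The splitting of a sum into bounded and large terms in Section D is classical [12], as is the change of measure in Section C.

### Information constants and updates

Put $\nu=p/2\beta$ and $\omega=\ln2+\psi(\nu+1)>0$, where $\psi$ is the digamma function. Under an MGGD, $\delta^\beta/2$ has a Gamma distribution of shape $\nu$. The constants of [5, Table II] can be written

$$I_\mu=\frac{4\beta^2\,\Gamma(\nu+2-1/\beta)}{p\,2^{1/\beta}\,\Gamma(\nu)},\qquad \beta^2I_\beta=\nu\omega^2+2\nu\omega+\nu(\nu+1)\psi'(\nu+1).$$

For one component, with its index omitted, update (1) gives

$$\ln\frac{\beta^{(t+1)}}{\beta^{(t)}}=\frac{\eta_t}{b}\sum_x o(x)\,\frac{\nu\omega-\frac12\delta^\beta\ln\delta^\beta}{\beta^2I_\beta},\tag{8}$$

$$\ln\frac{\det\Sigma^{(t+1)}}{\det\Sigma^{(t)}}=\frac{\eta_t}{b}\sum_x o(x)\Big(\delta^\beta-\frac p\beta\Big)\ge-\frac{p\,\eta_t}{\beta^{(t)}}.\tag{9}$$

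The sums run over the mini-batch. Each summand in (8) is at most $(\nu\omega+1)/(\nu\omega^2)$, whatever the sample. This bound is uniform over $0<\beta\le\beta_+$, for any finite $\beta_+$.

Finally, (2) and Stirling's formula give

$$\bar\eta\le\frac{I_\mu^2}{L\,(\det\Sigma)^{2/p}},\qquad \ln I_\mu\sim-\frac1\beta\ln\frac1\beta\quad(\beta\to0).\tag{10}$$

### A. Proof of Proposition 1

**Lemma 1:** Fix $d>0$. There is $c_0>0$ such that the following holds for all large $T$. If a component has $\beta\le c_0/\ln T$ and $\det\Sigma\ge d$ at a time $t_0\in[T,2T]$, then it has $\beta\le1/\ln T$ throughout $[t_0,2T]$, whatever the data.

*Proof:* Let $C_1$ bound the summands in (8) from above for $\beta\le1$. Put $H=a+1$ and $c_0=e^{-C_1H}$. We show by induction that $\beta^{(t)}\le1/\ln T$ and $\eta_t\le H/T$ for $t_0\le t\le2T$.

Suppose this holds before time $t$. Then $\sum_{t_0\le i<t}\eta_i\le H$, so (8) gives

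$$\beta^{(t)}\le\beta^{(i)}/c_0\qquad(t_0\le i\le t).$$

In particular, $\beta^{(t)}\le1/\ln T$. Inserting the same inequality in (9) gives

$$\ln\det\Sigma^{(t)}\ge\ln d-\frac{pH}{c_0\,\beta^{(t)}}.$$

By (10), for large $T$, this implies $\bar\eta(\boldsymbol\theta^{(t)})\le\exp(-1/\beta^{(t)})\le1/T$. Since $a/(t+1)\le a/T$, it follows that $\eta_t\le H/T$. ∎

*Part (i).* Let $\beta_->0$ be the smallest shape which occurs in $\mathcal C$. Suppose $\boldsymbol\theta^{(t)}\in\mathcal C$. Then $\eta_t$ is bounded above and below by positive constants. By (9), all scatter determinants at time $t+1$ exceed a constant $d>0$.

Suppose the first sample of the mini-batch has $|x|\ge R$, with $R$ large. Some component $k$ has $o_k(x)\ge1/K$, and it has $\delta_k\ge cR^2$. The other summands in (8) are bounded above, so

$$\ln\beta_k^{(t+1)}\le C-cR^{2\beta_-}.$$

Taking $R^{2\beta_-}=C\ln\ln T$ ensures $\beta_k^{(t+1)}\le c_0/\ln T$. Since $\mathbb P(|x|\ge R)\ge\exp(-CR^{2\beta_1^*})$, this event has conditional probability at least

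$$\pi_T=\exp\big(-C(\ln\ln T)^{\beta_1^*/\beta_-}\big).$$

By Lemma 1, for large $T$, each visit to $\mathcal C$ during $[T,2T)$ is therefore the last in this interval, with conditional probability at least $\pi_T$.

For $T=2^j$, the probability of more than $\lceil j/\pi_T\rceil$ such visits is at most $e^{-j}$. The Borel–Cantelli lemma, followed by summation over $j$, gives (3).

*Part (ii).* By (i), it suffices to show that $\{D-D(\boldsymbol\theta^*)<c_*\}$ has compact closure for some $c_*>0$. For this, it suffices that every sequence with $D(\boldsymbol\theta_n)\to D(\boldsymbol\theta^*)$ has a convergent subsequence.

By Pinsker's inequality, $f(\cdot|\boldsymbol\theta_n)\to f(\cdot|\boldsymbol\theta^*)$ in $L^1$. Pass to a subsequence along which the weights converge. A component with positive limiting weight is dominated by a fixed multiple of $f(\cdot|\boldsymbol\theta_n)$. Its densities are thus tight and uniformly integrable.

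Write this component as the law of $\mu_n+S_nY_n$. Here $S_n$ is a multiple of $\Sigma_n^{1/2}$, and $Y_n$ is spherical, with median norm one. Tightness bounds $\mu_n$ and $S_n$. Uniform integrability bounds $\det S_n$ from below, because an ellipsoid of volume $C\det S_n$ has probability $1/2$.

If $\beta_n\to0$, the central limit theorem for Gamma variables shows that $\sqrt{2p\beta_n}\ln|Y_n|$ tends to a standard normal variable. This contradicts tightness. If $\beta_n\to\infty$, then $Y_n$ tends to the uniform law on a ball.

Along a further subsequence, $f(\cdot|\boldsymbol\theta^*)$ is therefore expressed as a mixture of MGGD and of uniform laws on ellipsoids. The sum of the uniform parts takes finitely many values, has compact support, and agrees almost everywhere with a continuous function. Hence it is zero.

Since $K$ components are needed, all limiting weights are positive, and all components converge in the parameter space. ∎

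### B. Scores and local dynamics

From now on, assume (A1)–(A2). Replace $y$ by $P^{-1/2}y$. Then $P=I$, the set $\mathcal B$ is the ball of radius $\rho$, and $A=I-F$ is symmetric, with spectrum in $(0,1)$. For a fixed vector $u$,

$$\ln(\beta_1/\beta_1^*)=\langle u,y\rangle,\qquad v=\langle u,(I+A)^{-1}u\rangle=\sum_{j\ge0}\langle A^ju,FA^ju\rangle.\tag{11}$$

Let $\lambda$ be the largest eigenvalue of $A$. Let $\lambda_u$ be the largest eigenvalue whose eigenspace is not orthogonal to $u$. Then $\kappa=1$ exactly when $\lambda_u=\lambda$. Diagonalizing $A$ gives

$$\langle A^ju,u\rangle\ge c\lambda_u^j,\qquad |A^ju|\le C\lambda_u^j.\tag{12}$$

*Large scores.* Put $Z=\frac12\beta_1\delta_1^{\beta_1}\max\{\ln\delta_1,0\}$. The score of the mixture is the average of the scores of the weighted components, with weights $o_k$.

Uniformly for $y$ near zero, the component scores are bounded by a polynomial in $|x|$, because all shapes exceed $1/2$. Moreover, (A1) gives $o_k\le Ce^{-|x|}$ for $k\ge2$. Thus $s$ differs by a bounded quantity from the score of the first component. Differentiating that component yields

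$$|s+Zu|\le C(1+\delta_1^{\beta_1}).\tag{13}$$

Large scores therefore point almost exactly along $-u$. Also,

$$c\exp(-C|x|^{2\beta_1^*})\le f(x|\boldsymbol\theta^*)\le C\exp(-c|x|^{2\beta_1^*}).\tag{14}$$

Since $Z>z\ge3$ implies $\delta_1^{\beta_1}\ge cz/\ln z$, it follows that

$$\mathbb P(Z>z)\le C\exp\big(-c\,(z/\ln z)^{\beta_1^*/\beta_1}\big).\tag{15}$$

*Mean scores.* The derivatives of $\ln f$ in $y$, up to order three, are bounded by $C(1+|x|)^C\sum_k(1+|x-\mu_k|^{-2})$. Since $p\ge3$, these bounds have uniformly finite expectations under all nearby parameters $\tilde y$. Taylor's formula and the information identity give

$$\mathbb E_{\tilde y}\,s(y,x)=F(\tilde y-y)+O(|y|^2+|\tilde y|^2),\qquad \mathrm{KL}(f_{\tilde y}\|f_0)=\tfrac12\langle\tilde y,F\tilde y\rangle+O(|\tilde y|^3).\tag{16}$$

The variance of $s$ is uniformly bounded as well.

Let $\xi_t=\bar s_t-\mathbb E[\bar s_t\,|\,y_t]$, and fix $\lambda<\lambda'<\sqrt\lambda$. By (5) and (16), if $\rho$ is small and $|y_t|,|\xi_t|\le\rho$, then

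$$y_{t+1}=Ay_t+\xi_t+O(|y_t|^2+|\xi_t|^2),\qquad |y_{t+1}|\le\lambda'|y_t|+2|\xi_t|.\tag{17}$$

In what follows, $b_t$ is non-decreasing, possibly constant, with $b_{t+1}\le b_t+1$. Write

$$\ell_t=\ln b_t,\qquad \varepsilon_t=\frac{\ln\ell_t}{\ell_t},\qquad\text{so that}\quad\Phi(b_t)=\frac{b_t\varepsilon_t^2}{2v}.$$

Limits are taken as $b_0\to\infty$, uniformly in time and in the starting point. The ratios of consecutive values of $b_t$, $\ell_t$ and $\varepsilon_t$ tend to one.

**Lemma 2:** If $y_0\in\mathcal B$ and $t=\lceil\ell_0\rceil$, then, with probability tending to one, $y_0,\dots,y_t\in\mathcal B$ and $|y_t|\le\varepsilon_t^2$.

*Proof:* By Chebyshev's inequality, each step from $\mathcal B$ has $|\xi_i|\le b_0^{-1/4}$, except with probability $Cb_0^{-1/2}$. If no exception occurs, (17) keeps the iterates in $\mathcal B$ and gives $|y_t|\le\rho\lambda'^{\,t}+Cb_0^{-1/4}$. This is $O(b_0^{-c})$. ∎

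### C. Leaving the ball

**Lemma 3:** Fix $\gamma>0$. If $b_0$ is large and $y_0\in\mathcal B$, an exit occurs within $2\ell_0$ steps with probability at least $\exp(-(1+\gamma)\Phi(b_0))$.

*Proof:* During these steps, $b_t\sim b_0$. Write $b,\ell,\varepsilon$ for the initial values. By Lemma 2, we may spend $\lceil\ell\rceil$ steps and then assume $|y|\le\varepsilon^2$.

*Raising the shape.* Let $v_m$ be the sum in (11) restricted to $j\le m$. Choose $\alpha>1$ and $m$ such that $\alpha^2v/v_m<1+\gamma$.

Define a law $\mathbb Q$ for the next $m+1$ mini-batches. Under $\mathbb Q$, they are drawn from the parameters $\tilde y_m,\dots,\tilde y_0$, in this order, where

$$\tilde y_j=\alpha\varepsilon A^ju/v_m.$$

The sampling noise has order $b^{-1/2}=o(\varepsilon)$. By (5) and (16), with $\mathbb Q$-probability tending to one, each step maps $y$ to $Ay+F\tilde y_j+o(\varepsilon)$. The final point then satisfies $|y|\le C\varepsilon$ and

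$$\langle u,y\rangle=\sum_{j\le m}\langle A^ju,F\tilde y_j\rangle+o(\varepsilon)=\alpha\varepsilon+o(\varepsilon).$$

Fix $1<\alpha'<\alpha$, and let $E$ be the event that the final point has $|y|\le C\varepsilon$ and $\langle u,y\rangle\ge\alpha'\varepsilon$. Then $\mathbb Q(E)\to1$. By (16),

$$\mathrm{KL}(\mathbb Q\|\mathbb P)=(1+o(1))\,\frac{\alpha^2b\varepsilon^2}{2v_m}.$$

The data-processing inequality gives $\mathbb Q(E)\ln(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\ln2$. Therefore,

$$\ln\mathbb P(E)\ge-(1+o(1))\,\frac{\alpha^2v}{v_m}\,\Phi(b).\tag{18}$$

*The outlier.* On $E$, consider the shell of points $x$ with $3\rho b\le|u|Z\le4\rho b$. Its volume tends to infinity, and $\delta_1^{\beta_1}\le Cb/\ell$ on it.

Now $\beta_1^*/\beta_1\le1-\alpha'\varepsilon+O(\varepsilon^2)$. Since $\varepsilon\ell=\ln\ell$ and $\varepsilon^2\ell\to0$, points of the shell satisfy

$$|x|^{2\beta_1^*}\le C(b/\ell)^{\beta_1^*/\beta_1}\le Cb\,\ell^{-1-\alpha'}=o(\Phi(b)).$$

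By (14), the first sample of the next mini-batch falls in the shell with probability $\exp(-o(\Phi(b)))$. Independently, the remaining scores have sum $o(b)$, with probability tending to one.

On these events, (13) gives $2.5\rho\le|\bar s|\le4.5\rho$. For small $\rho$, inequality (5) puts the next iterate outside $\mathcal B$. Together with (18), this proves the lemma. ∎

### D. Staying in the ball

**Lemma 4:** Fix $0<\gamma<\kappa$. There are $q,C_0>0$ such that, if $b_0$ is large and $|y_0|\le\varepsilon_0^2$, then for every $T\le\infty$,

$$\mathbb P\big(|y_t|>C_0\ell_t^{-q}\text{ for some }t\le T\big)\le\sum_{t<T}\exp\big(-(\kappa-\gamma)\Phi(b_t)\big).$$

*Proof:* Choose $\sqrt{\kappa-\gamma}<\alpha'<\alpha<\sqrt\kappa$. Put $q=(1-\alpha)/2$ if $\kappa=1$, and $q=1/2$ otherwise. In both cases, $\alpha+q<1$.

Write $d_t=\ell_t^{-q}$. Let $\sigma$ be the first time at which $|y_t|>C_0d_t$ or $\langle u,y_t\rangle>\alpha\varepsilon_t$. The constant $C_0$ is fixed in Step 3.

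*Step 1: splitting the noise.* For $t<\sigma$, set $M=\sqrt{\ell_t}$. Define the following mini-batch averages:

- $\zeta_t$ is the centered average of $s\,\mathbf 1_{Z\le M}$.
- $B_t$ is the average of $s\,\mathbf 1_{Z>M}$.
- $\bar Z_t$ is the average of $Z\,\mathbf 1_{Z>M}$.

Set all three to zero for $t\ge\sigma$.

By (13), the summands of $\zeta_t$ are bounded by $CM$, and $\varepsilon_tM\to0$. Their conditional covariance tends to $F$, since $|y_t|\le C_0d_t\to0$. By (15), $\mathbb E[Z^2;Z>M]\le\varepsilon_t^4$. Using (13) again, for $t<\sigma$,

$$\xi_t=\zeta_t+B_t+O(\varepsilon_t^2),\qquad |B_t+\bar Z_tu|\le C\bar Z_t/\ln M.\tag{19}$$

Combining this with (12) gives, for all $j\ge0$,

$$\langle A^ju,B_t\rangle\le-c\,\lambda_u^j\,\bar Z_t.\tag{20}$$

Thus, to first order, outliers can only lower the shape at later times.

*Step 2: three unlikely events.* For constants $R$ and $m$, consider

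$$|\zeta_t|>R\varepsilon_t,\qquad \bar Z_t>d_t,\qquad \sum_{j\le\min\{m,t\}}\langle A^ju,\zeta_{t-j}\rangle>\alpha'\varepsilon_t.\tag{21}$$

By Bernstein's inequality, the first event has probability at most $C\exp(-cR^2b_t\varepsilon_t^2)$. Fix $R$ so that this is at most $e^{-\Phi(b_t)}$. The integer $m$ is fixed in Step 3.

For the second event, condition on the past, with $t<\sigma$, and omit the index $t$. Then $\beta_1^*/\beta_1\ge1-\alpha\varepsilon$. For $3\le z\le b$, this gives

$$(z/\ln z)^{\beta_1^*/\beta_1}\ge(z/\ell)\,b^{-\alpha\varepsilon}=z\,\ell^{-1-\alpha}.$$

By (15), $\mathbb P(Z>z)\le Ce^{-4\chi z}$ on $[0,b]$, where $\chi=c\,\ell^{-1-\alpha}$.

Put $\tilde Z=\min\{Z,b\}\mathbf 1_{Z>M}$. Integrating the tail bound gives $\mathbb Ee^{2\chi\tilde Z}\le C$. The inequality $e^w-1\le we^w$ and the Cauchy–Schwarz inequality then give

$$\mathbb Ee^{\chi\tilde Z}\le1+C\chi\varepsilon^2.$$

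Since $d<1$, the event $\bar Z>d$ forces the sum of the $b$ variables $\tilde Z$ to exceed $bd$. Its probability is therefore at most

$$\exp\big(-\chi b(d-C\varepsilon^2)\big)\le\exp\big(-cb\,\ell^{-1-\alpha-q}\big)\le e^{-\Phi(b)}.$$

The last inequality uses $\alpha+q<1$.

For the third event, put $w=\alpha'b_t\varepsilon_t/v$. Since $wM/b_t\to0$, for each $j\le m$,

$$\ln\mathbb E\big[e^{w\langle A^ju,\zeta_{t-j}\rangle}\,\big|\,\text{past}\big]\le(1+o(1))\,\frac{w^2}{2b_t}\,\langle A^ju,FA^ju\rangle.$$

Successive conditioning, (11), and Markov's inequality bound its probability by $\exp(-(1-o(1))\alpha'^2\Phi(b_t))$.

For large $b_0$, the three events together have probability at most $\exp(-(\kappa-\gamma)\Phi(b_t))$.

*Step 3: no exit without these events.* Initially $\sigma>0$. Suppose $\sigma>t$, and suppose none of the events (21) occurs up to time $t$. We show that $\sigma>t+1$.

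Since $\varepsilon_i=o(d_i)$, (19) gives $|\xi_i|\le C_2d_i$ for $i\le t$, where $C_2$ does not depend on $C_0$. Take $C_0=4C_2/(1-\lambda')$. Then (17) gives $|y_{t+1}|\le C_0d_{t+1}$.

It remains to bound the shape. Choose $\lambda'^2<\lambda''<\lambda$. Squaring the inequality in (17) gives $|y_{i+1}|^2\le\lambda''|y_i|^2+C|\xi_i|^2$. Because $\lambda''<\lambda$, it follows that

$$\sum_{i\le t}\lambda^{t-i}|y_i|^2\le C\lambda^t|y_0|^2+C\sum_{i\le t}\lambda^{t-i}|\xi_i|^2.$$

Iterating the expansion in (17) therefore yields

$$\langle u,y_{t+1}\rangle\le C\lambda^t|y_0|+\sum_{j\le t}\Big(\langle A^ju,\xi_{t-j}\rangle+C\lambda^j|\xi_{t-j}|^2\Big).$$

Now insert (19), (20), and the negations of (21). Consecutive values of $\varepsilon_i$ have ratios at most $\lambda^{-1/4}$, so

$$\langle u,y_{t+1}\rangle\le\big(\alpha'+CR\lambda^{m/2}+o(1)\big)\varepsilon_t+\sum_{j\le t}\Big(C\lambda^j\bar Z_{t-j}^2-c\lambda_u^j\bar Z_{t-j}\Big).\tag{22}$$

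Fix $m$ so that $CR\lambda^{m/2}<(\alpha-\alpha')/2$.

If $\kappa=1$, then $\lambda_u=\lambda$. Every term of the last sum is then non-positive, because $\bar Z_i\le d_i\to0$.

If $\kappa=1/4$, then $\bar Z_i^2\le1/\ell_i$. The last sum is then at most $C/\ell_t=o(\varepsilon_t)$.

In both cases, (22) gives $\langle u,y_{t+1}\rangle\le\alpha\varepsilon_{t+1}$, so $\sigma>t+1$. A union bound over the events (21) completes the proof. ∎

### E. Proofs of Propositions 2 and 3

*Proposition 2.* Apply Lemma 2, and then Lemma 4 with $\gamma/2$. For $T=\exp((\kappa-\gamma)\Phi(b))$, they give

$$\mathbb P(\tau\le T)\le o(1)+\lceil T\rceil e^{-(\kappa-\gamma/2)\Phi(b)}\to0.$$

Applying Lemma 3, with $\gamma/2$, to successive blocks of steps gives

$$\mathbb P\big(\tau>N\lceil2\ln b\rceil\big)\le\big(1-e^{-(1+\gamma/2)\Phi(b)}\big)^N.$$

Take $N=\lceil e^{(1+3\gamma/4)\Phi(b)}\rceil$, and note that $\ln\ln b=o(\Phi(b))$. This proves (7). ∎

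*Proposition 3.* The function $\Phi$ is eventually increasing. For each $c>0$,

$$\Phi(c\,h(t))\sim\frac c{2v}\ln t.$$

In case (i), there are $\gamma,\gamma'>0$ such that $(1+\gamma)\Phi(b_t)\le(1-\gamma')\ln t$ for large $t$. Divide time into consecutive blocks, where a block starting at $t$ has $\lceil2\ln b_t\rceil\le\ln t$ steps.

By Lemma 3, given the past, that block contains an iterate outside $\mathcal B$ with probability at least $t^{-1+\gamma'}$. This is trivially true if the block starts outside $\mathcal B$. The sum of these probabilities over the blocks diverges. Lévy's conditional Borel–Cantelli lemma gives (i).

In case (ii), there is $\gamma>0$ such that $\sum_t\exp(-(\kappa-\gamma)\Phi(b_t))$ converges. With $\max\{b_t,b\}$ in place of $b_t$, this sum tends to zero as $b\to\infty$, by dominated convergence.

By Lemmas 2 and 4, with probability tending to one, the iterates stay in $\mathcal B$ and eventually satisfy $|y_t|\le C_0(\ln b_t)^{-q}$. Since $b_t\to\infty$, they converge to $\boldsymbol\theta^*$. ∎
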